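# ONLINE QUANTILE REGRESSION BY NESTED SUBLEVEL SETS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the learning rate of Wang and Yin for kernel-based online quantile regression with unbounded outputs. The distance from the iterate to a sublevel set of the regularized risk satisfies a recursion with no drift term, and a geometric series finishes the estimate. The resulting exponent is at least theirs, on a parameter range containing theirs. Their statement is false as printed; we make three corrections and show that none can be dropped.

**Keywords:** quantile regression; pinball loss; reproducing kernel Hilbert space; online algorithm; sublevel set

**2010 MR Subject Classification:** 62G08; 62L20; 68Q32

## 1 Introduction

We study the online estimation of a conditional quantile from independent samples $z_t=(x_t,y_t)$ of a Borel probability measure $\rho$ on $X\times\mathbb R$. Write $\rho_X$ for the marginal and $\rho_x$ for the conditional distribution. For $0<\tau<1$, the target $f_{\rho,\tau}$ satisfies
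$$\rho_x(y\le f_{\rho,\tau}(x))\ge\tau,\qquad \rho_x(y\ge f_{\rho,\tau}(x))\ge1-\tau .$$
Its value at $x$ minimizes $v\mapsto\int\phi_\tau(v-y)\,d\rho_x$, where $\phi_\tau(u)=\max\{(1-\tau)u,-\tau u\}$ is the pinball loss.

Let $K$ be a Mercer kernel with $\kappa=\sup_x\sqrt{K(x,x)}<\infty$, let $\mathcal H_K$ be its reproducing kernel Hilbert space, and put $K_x=K(x,\cdot)$. Wang and Yin [1] analysed the following algorithm, in which prescribed levels $\tau_t\in(0,1)$ tend to $\tau$.

**Definition 1** Given step sizes $\eta_t>0$ and regularization parameters $\lambda_t>0$, set $f_1=0$ and
$$f_{t+1}=f_t-\eta_tB_t,\qquad B_t=\big(\mathbf 1_{\{f_t(x_t)>y_t\}}-\tau_t\big)K_{x_t}+\lambda_tf_t. \tag{1.1}$$

Of their conditions on the moments of the output, we need only the first.

**Moment Hypothesis** For some constant $M_1>0$, we have $\int|y|\,d\rho_x\le M_1$ for every $x\in X$.

Put $\tau_*=\min\{\tau,1-\tau\}$ and $Q=M_1/\tau_*$. Markov's inequality gives $|f_{\rho,\tau}|\le Q$. We write $\pi f=\max\{-Q,\min\{f,Q\}\}$ for the clipping of $f$.

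The proof in [1] follows Ye and Zhou [2]. It tracks the minimizer of the regularized risk, which moves with $\lambda_t$. This requires a lemma bounding the drift of the minimizer, a Young inequality with a tuned exponent to absorb the drift, and a lemma on weighted sums of products. Hu, Xiang and Zhou [3] had earlier treated online quantile regression with a varying insensitive parameter. For smooth objectives, Kassing, Weissmann and Döring [4] also compare the iterates with moving minimizers.

A second approach passes from weighted sums of risks to the last iterate. It uses suffix averages (Shamir and Zhang [5], and Lin and Zhou [6] for kernels) or an auxiliary sequence of weighted reference points (Zamani and Glineur [7]). It can give sharper sample error terms than those considered here.

Our proof uses none of these devices. As $\lambda_t$ decreases, the set on which the regularized risk is below a fixed level grows. Changing $\lambda_t$ therefore cannot increase the distance to that set, and there is no drift to estimate.

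The comparison of an iterate with its nearest point in a sublevel set is borrowed from Yang and Lin [8], who use it for restarted subgradient methods with a fixed objective. To handle $\tau_t\ne\tau$ we use a chord inequality due to Robinson [9]; see also [8, Lemma 4]. The norm bound on the iterates and the one-step expansion are standard, as in [1, 2]. What we add is the use of nested sets to remove the drift, together with the corrections to the statement. None of the cited results is assumed in the proofs.

## 2 Main Result and Error Analysis

Define the conditional and the total excess risk by
$$e_f(x)=\int\big[\phi_\tau(f(x)-y)-\phi_\tau(f_{\rho,\tau}(x)-y)\big]d\rho_x(y),\qquad R(f)=\int_Xe_f\,d\rho_X .$$
Both are nonnegative. Since $\|f\|_\infty\le\kappa\|f\|_K$, the convex functional $R$ is $\kappa$-Lipschitz on $\mathcal H_K$. We write $\|\cdot\|_p$ for the norm or quasi-norm of $L^p_{\rho_X}$.

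**Definition 2** Let $0<\varphi\le\infty$, $\xi>1$ and $r=\varphi\xi/(\varphi+1)$, with $r=\xi$ when $\varphi=\infty$. The measure $\rho$ has a $\tau$-quantile of $\varphi$-average type $\xi$ if there are positive functions $b_\tau,\omega_\tau$ on $X$ such that $W=(b_\tau\omega_\tau^{\xi-1})^{-1}\in L^\varphi_{\rho_X}$ and, with $q=f_{\rho,\tau}(x)$,
$$\min\{\rho_x((q,q+s)),\ \rho_x((q-s,q))\}\ge b_\tau(x)s^{\xi-1},\qquad x\in X,\quad 0<s\le\omega_\tau(x).$$

The next lemma is the comparison theorem of Steinwart and Christmann [10, Theorem 2.7], in a truncated form that allows unbounded outputs. The proof is a condensed version of theirs.

**Lemma 1** In the setting of Definition 2, suppose that $\omega_\tau\le L<\infty$. Then every $f\in\mathcal H_K$ satisfies
$$\big\|\min\{|f-f_{\rho,\tau}|,L\}\big\|_r^\xi\le\xi L^{\xi-1}\|W\|_\varphi\,R(f). \tag{2.1}$$

**Proof** Fix $x$ and put $q=f_{\rho,\tau}(x)$. The convex function $v\mapsto\int\phi_\tau(v-y)\,d\rho_x$ has left derivative $\rho_x(y<v)-\tau$. For $s>0$ this is at least $\rho_x((q,q+s))$ at $v=q+s$, and at most $-\rho_x((q-s,q))$ at $v=q-s$. If $s\le L$, both masses are at least $b_\tau(s\omega_\tau/L)^{\xi-1}$, because $s\omega_\tau/L\le\min\{s,\omega_\tau\}$. Integration gives
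$$\min\{|f-f_{\rho,\tau}|,L\}^\xi\le\xi L^{\xi-1}We_f .$$
Now apply Hölder's inequality $\|We_f\|_{r/\xi}\le\|W\|_\varphi\|e_f\|_1$. ∎

As in [1], we assume that, for some $D_0>0$ and $0<\gamma\le1$,
$$D(\lambda):=\inf_{f\in\mathcal H_K}\Big\{R(f)+\frac\lambda2\|f\|_K^2\Big\}\le D_0\lambda^\gamma,\qquad\lambda>0. \tag{2.2}$$

**Theorem 1** Assume the Moment Hypothesis and (2.2). Let $\eta_t=\eta_1t^{-\alpha}$ and $\lambda_t=\lambda_1t^{-\beta}$, where $\eta_1,\lambda_1>0$ and
$$0<\beta<\alpha<1-\beta, \tag{2.3}$$
and suppose that
$$|\tau_t-\tau|=O\big(\lambda_t^{(1+\gamma)/2}\big). \tag{2.4}$$
Then, with $\mu=\min\{\beta\gamma,(\alpha-\beta)/2\}$,
$$\mathbb E\,R(f_{T+1})=O(T^{-\mu}). \tag{2.5}$$
If moreover $\rho$ has a $\tau$-quantile of $\varphi$-average type $\xi$ with $\omega_\tau$ bounded, then
$$\mathbb E\,\|\pi f_{T+1}-f_{\rho,\tau}\|_r=O(T^{-\mu/\xi}). \tag{2.6}$$

**Corollary 1** The clipping in (2.6) can be omitted if $(r-1)(1-\gamma)\beta\le2\mu(1-r/\xi)$. In particular, it can be omitted if $r\le1$ or $\gamma=1$.

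Theorem 1 of [1] asserts that $\mathbb E\|f_{T+1}-f_{\rho,\tau}\|_r=O(T^{-\Lambda})$, where
$$\Lambda=\min\Big\{\frac{\beta\gamma}{\xi},\frac{\alpha-\beta}{2\xi},\frac{2+\beta\gamma-3\beta-2\alpha}{2\xi}\Big\},\qquad 0<\beta<\alpha<\frac{2-3\beta+\beta\gamma}{2}.$$
This range is contained in (2.3), and $\mu/\xi\ge\Lambda$. The third term of $\Lambda$, which comes from the drift, has disappeared.

That assertion is false in its literal form, and our statement departs from it in three ways.

1. **The output is clipped**, except in the cases of Corollary 1. The comparison theorem of [10] concerns functions with values in $[-1,1]$, whereas [1] quotes it for all measurable functions.
2. **The width $\omega_\tau$ is bounded.** This is part of the original definition in [10] and is left out in [1].
3. **The levels $\tau_t$ converge at a rate.** No rate is stated in [1], whose proof identifies the regularized minimizers for $\tau_t$ and for $\tau$. Condition (2.4) covers $\tau_t\equiv\tau$, where that identification is valid, and also $|\tau_t-\tau|=O(\lambda_t)$. A bound for arbitrary levels is given in (3.6).

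Section 4 shows that the rate $T^{-\Lambda}$ can fail if any one of these corrections is dropped.

## 3 Proof of Main Theorem

Fix a large $T$ and put
$$m=\lceil T/2\rceil,\qquad\delta_T=\max_{m\le t\le T}|\tau_t-\tau|,\qquad c=4D_0\lambda_m^\gamma+32\kappa^2\delta_T^2/\lambda_T .$$
For $m\le t\le T+1$ define
$$F_t(f)=R(f)+\frac{\lambda_t}2\|f\|_K^2,\qquad S_t=\{f\in\mathcal H_K:F_t(f)\le c\},\qquad d_t=\inf_{f\in S_t}\|f_t-f\|_K .$$
The sets $S_t$ are closed and convex. By (2.2) there is a $g\in\mathcal H_K$ with $F_m(g)\le2D_0\lambda_m^\gamma\le c/2$. Since $\lambda_t$ decreases,
$$g\in S_m\subseteq S_{m+1}\subseteq\dots\subseteq S_{T+1}.$$

**Lemma 2** Under (2.2) and (2.3), we have $\mathbb E\,d_{T+1}^2=O(T^{\beta-\alpha})$.

**Proof** For all but finitely many $t$ we have $\eta_t\lambda_t\le1$, and then (1.1) gives
$$\lambda_{t+1}\|f_{t+1}\|_K\le(1-\eta_t\lambda_t)\lambda_t\|f_t\|_K+\eta_t\lambda_t\kappa .$$
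Each of the finitely many earlier iterates has a deterministic bound. Hence, for some constant $G\ge\kappa$ and all $t$,
$$\lambda_t\|f_t\|_K\le G,\qquad\|B_t\|_K\le2G. \tag{3.1}$$
In particular, $d_m\le\|f_m\|_K+\|g\|_K=O(T^\beta)$.

Let $m\le t\le T$, and let $p_t$ be the point of $S_t$ nearest to $f_t$. It is a continuous function of $f_t$, so the pair $(f_t,p_t)$ is independent of $z_t$. We claim that
$$F_t(f_t)-F_t(p_t)\ge\kappa\delta_Td_t. \tag{3.2}$$
If $f_t\in S_t$, both sides vanish. Otherwise $F_t(f_t)>c\ge F_t(p_t)$, which already proves the claim when $\tau_t\equiv\tau$. In general, take $v$ on the segment from $g$ to $f_t$ with $F_t(v)=c$. Both $g$ and $v$ lie in $S_t$, so their norms are at most $\sqrt{2c/\lambda_T}$. Convexity along the segment gives
$$\frac{F_t(f_t)-c}{d_t}\ge\frac{F_t(f_t)-c}{\|f_t-v\|_K}\ge\frac{c-F_t(g)}{\|v-g\|_K}\ge\sqrt{\frac{c\lambda_T}{32}}\ge\kappa\delta_T,$$
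which proves (3.2).

The vector $B_t+(\tau_t-\tau)K_{x_t}$ is a subgradient at $f_t$ of the $\lambda_t$-strongly convex function $f\mapsto\phi_\tau(f(x_t)-y_t)+\frac{\lambda_t}2\|f\|_K^2$. Averaging the subgradient inequality over $z_t$ and using (3.2), we obtain
$$\mathbb E_{z_t}\langle f_t-p_t,B_t\rangle_K\ge F_t(f_t)-F_t(p_t)+\frac{\lambda_t}2d_t^2-\kappa\delta_Td_t\ge\frac{\lambda_t}2d_t^2. \tag{3.3}$$

By nesting, $p_t\in S_{t+1}$, so $d_{t+1}\le\|f_t-p_t-\eta_tB_t\|_K$. Expanding the square gives
$$\mathbb E_{z_t}d_{t+1}^2\le(1-\eta_t\lambda_t)d_t^2+4G^2\eta_t^2\le(1-\eta_T\lambda_T)d_t^2+4G^2\eta_m^2. \tag{3.4}$$
There are at least $T/2$ steps from $m$ to $T+1$, and $\eta_T\lambda_T\le1$ for large $T$. Summing a geometric series yields
$$\mathbb E\,d_{T+1}^2\le e^{-T\eta_T\lambda_T/2}\,\mathbb E\,d_m^2+\frac{4G^2\eta_m^2}{\eta_T\lambda_T}. \tag{3.5}$$
The first term decays faster than any power of $T$, because $\alpha+\beta<1$. The second is $O(T^{\beta-\alpha})$. ∎

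**Proof of Theorem 1** The functional $R$ is $\kappa$-Lipschitz and is at most $c$ on $S_{T+1}$. So, for arbitrary levels $\tau_t$, Lemma 2 gives
$$\mathbb E\,R(f_{T+1})\le c+\kappa\,\mathbb E\,d_{T+1}=O\big(T^{-\beta\gamma}+T^\beta\delta_T^2+T^{-(\alpha-\beta)/2}\big). \tag{3.6}$$
Under (2.4) we have $T^\beta\delta_T^2=O(T^{-\beta\gamma})$, which proves (2.5).

Take $L=\max\{3Q,\sup\omega_\tau\}$. Then $|\pi f-f_{\rho,\tau}|\le\min\{|f-f_{\rho,\tau}|,L\}$, so (2.6) follows from (2.1), (2.5) and Jensen's inequality. ∎

**Proof of Corollary 1** Keep the same $L$ and write $f=f_{T+1}$. By (2.1) and the quasi-triangle inequality, it suffices to bound $u=(|f-f_{\rho,\tau}|-L)_+$.

The minimal conditional risk is at most $\int\phi_\tau(-y)\,d\rho_x\le M_1$. Since $\phi_\tau\ge\tau_*|\cdot|$, it follows that $\tau_*(|f|-M_1)\le e_f+M_1$. Therefore
$$u\le(|f|-2Q)_+\le\min\{e_f/\tau_*,\ \kappa\|f\|_K\}.$$
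Also $\mathbb E\|f\|_K\le\sqrt{2c/\lambda_{T+1}}+\mathbb E\,d_{T+1}=O(T^{\beta(1-\gamma)/2})$. With $s=\max\{r,1\}$, Hölder's inequality gives
$$\mathbb E\|u\|_r\le\mathbb E\|u\|_s\le\big(\mathbb ER(f)/\tau_*\big)^{1/s}\big(\kappa\,\mathbb E\|f\|_K\big)^{1-1/s}=O\big(T^{-\mu/s+(1-1/s)\beta(1-\gamma)/2}\big).$$
Under the stated condition, the exponent is at most $-\mu/\xi$. ∎

## 4 Counterexamples

These examples justify the three corrections and play no part in the proof. In each, $\tau=1/2$, $\varphi=\infty$, the outputs are bounded, and exactly one correction is dropped. It is enough to check (2.2) for $\lambda\le1$, since $D(\lambda)\le R(0)$. Let $U$ denote the uniform distribution on $[0,2]$.

**Example 1 (no clipping)** Let $\rho_X$ be Lebesgue measure on $X=[0,1]$, and let $\rho_x=U$ and $\tau_t\equiv\tau$. Then $f_{\rho,\tau}=1$, and Definition 2 holds with $\xi=r=2$, $b_\tau=1/2$ and $\omega_\tau=1$. Take the following closed subspace of the Sobolev space $H^1[0,1]$, which has a continuous reproducing kernel:
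$$\mathcal H_K=\Big\{f\in H^1[0,1]:\int_0^1f(x)x^{-1/3}dx=0\Big\}.$$
For $0<\epsilon\le1$ it contains $g_\epsilon(x)=1-\frac53\epsilon^{-2/3}(1-x/\epsilon)_+$. We have $R(g_\epsilon)\le\|g_\epsilon-1\|_1=O(\epsilon^{1/3})$ and $\|g_\epsilon\|_K^2=O(\epsilon^{-7/3})$. The choice $\epsilon=\lambda^{3/8}$ gives (2.2) with $\gamma=1/8$. However, every $f\in\mathcal H_K$ satisfies
$$\frac32=\int_0^1(1-f(x))x^{-1/3}dx\le\sqrt3\,\|f-f_{\rho,\tau}\|_2 .$$
Thus the unclipped error does not even tend to zero.

**Example 2 (unbounded $\omega_\tau$)** Let $X=[0,1]$, $K(x,x')=\min\{x,x'\}$, $\rho_X([0,x])=1/\log(e/x)$ and $\tau_t\equiv\tau$. For $x>0$, let $\rho_x$ be $xU$ plus atoms of mass $(1-x)/2$ at $0$ and at $2$. Then $f_{\rho,\tau}=1$, and Definition 2 holds with $\xi=r=2$, $b_\tau=x/2$, $\omega_\tau=1/x$ and $W=2$. At the null point $x=0$, use $\rho_x,b_\tau,\omega_\tau$ from Example 1.

The function $g_\epsilon(x)=\min\{x/\epsilon,1\}$ has $R(g_\epsilon)\le\epsilon/4$ and $\|g_\epsilon\|_K^2=1/\epsilon$, so (2.2) holds with $\gamma=1/2$. By (3.1), $|f_{T+1}(x)|\le G\sqrt x/\lambda_{T+1}$. This is at most $1/2$ on an interval of measure of order $1/\log T$. Hence $\|\pi f_{T+1}-f_{\rho,\tau}\|_2$ is at least a constant times $(\log T)^{-1/2}$.

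**Example 3 (slowly converging levels)** Fix $0<\sigma<1$ and $\xi>1/(1-\sigma)$. Let $X$ be a single point and $K=1$, so that $\mathcal H_K=\mathbb R$. Let $y$ be symmetric with $\mathbb P(0<y<s)=s^{\xi-1}/2$ for $0<s\le1$. Then $f_{\rho,\tau}=0$, Definition 2 holds with $b_\tau=1/2$ and $\omega_\tau=1$, and (2.2) holds with $\gamma=1$. Take
$$\eta_t=t^{-3/5},\qquad\lambda_t=t^{-1/5},\qquad\tau_t=\tfrac12+\tfrac14\lambda_t^\sigma,$$
so that $\Lambda=1/(5\xi)$.

Define $a$ by $a^{\xi-1}=\lambda_T^\sigma/4$. If $T$ is large, $m\le t\le T$ and $f_t<a$, then
$$\mathbb E_{z_t}B_t\le-\lambda_T^\sigma/8+\lambda_tf_t\le\lambda_t(f_t-a).$$
So the outer inequality in (3.3) holds with every $S_t$ replaced by $[a,\infty)$. The steps (3.4) and (3.5) then give $\mathbb E(a-f_{T+1})_+=O(T^{-1/5})$, whence
$$\mathbb E|\pi f_{T+1}|\ge a-O(T^{-1/5}).$$
Here $a$ has order $T^{-\sigma/(5(\xi-1))}$ and $\sigma/(\xi-1)<1/\xi$, so the error is not $O(T^{-\Lambda})$. Thus $\tau_t\to\tau$ is not sufficient. For $\gamma=1$, the example also shows that the exponent in (2.4) cannot be replaced by a smaller one independent of $\xi$.
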